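# The Complexity of Ordering Variables for Shallow Substitutability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether one value is shallow-substitutable to another depends on which variables come first. Bordeaux, Cadoli and Mancini, who introduced this property, asked for the variable ordering of a CSP under which it holds most often.

We classify the complexity of this question for every finite Boolean constraint language, with constants allowed. Deciding whether a given number of substitutabilities can be reached is in P, NP-complete, $\Sigma_2^p$-complete or $\Sigma_3^p$-complete. The classification also holds for quantified constraints reordered within quantifier blocks, except that the last case becomes PSPACE-complete. For bijunctive and IHSB constraints without universal quantifiers, we express the optimum exactly through the VC dimension of the solution set. Finally, for every $\varepsilon>0$ there is a $k$ such that the optimum is $\Sigma_3^p$-hard to approximate within $n^{1-\varepsilon}$ on $k$-CNF formulae with $n$ variables. Every ordering comes within a factor $2n$.

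## 1. Introduction

### 1.1 Shallow Properties

In a Constraint Satisfaction Problem (CSP), a value $a$ is substitutable to $b$ for a variable if changing $a$ into $b$ turns solutions into solutions [Freuder 1991]. When they extended this notion to Quantified CSP (QCSP), Bordeaux, Cadoli and Mancini [2007] introduced a *shallow* version, in which the change may be followed by changes to later variables. This version still justifies discarding $a$ for an existential variable, and it applies more often.

They observed that it depends on the variable ordering even for a classical CSP, and asked which ordering yields the most substitutabilities (their Section 4.1.2). The answer measures how much can be gained from shallow reasoning on a given problem.

### 1.2 Reasoning with Orderings

Consider the Boolean constraints
$$g\to \ell_j,\qquad \ell_j\to a\qquad (j=1,\dots,m).$$
If $g$ and $a$ come first, they can force any $\ell_j$ to either value, and only 3 substitutabilities hold. If the $\ell_j$ come first, there are $2m+2$.

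One might hope that the difficulty of the optimization follows from the difficulty of the constraints. It does not: implications make it polynomial, negative binary clauses make it NP-complete, and Horn clauses make it $\Sigma_2^p$-complete, although all three are easy to solve. The usual method of translating one language into another also fails. Auxiliary variables have substitutabilities of their own, and they can be placed anywhere in the ordering.

### 1.3 Overview of our Contributions

Section 2 defines the problem. Section 3 describes optimal orderings for bijunctive and IHSB CSPs. Section 4 gives our first main result, the classification of all finite Boolean languages with constants, with and without universal quantifiers (Proposition 6). Section 5 gives the second: for clauses of sufficiently large fixed width, the trivial approximation ratio is essentially the best possible, even with a $\Sigma_2^p$ oracle, unless $\Sigma_3^p=\Delta_3^p$ (Proposition 8). Section 6 discusses earlier work. All proofs are in Appendix A.

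## 2. The Ordering Problem

### 2.1 Definition of the Problem

A QCSP $\phi$ consists of a quantifier prefix, a domain for each variable, and a conjunction of constraints. An *outcome* is a complete assignment that arises in some play of some winning strategy of the existential player. We write $\mathsf{out}$ for the set of outcomes. For a CSP, where all variables are existential, $\mathsf{out}$ is the set of solutions.

An *ordering* permutes the variables within each maximal block of equal quantifiers. This does not change $\mathsf{out}$. For a CSP, every permutation is an ordering.

**Definition 1.** Fix an ordering, and let $P$ be the set of predecessors of $x$. Value $a$ is *shallow-substitutable* to $b$ for $x$ if, for every outcome $t$ with $t_x=a$, some outcome $t'$ has $t'|_P=t|_P$ and $t'_x=b$. The *score* of $x$ is the number of such pairs $(a,b)$ of distinct values in its domain. The score of the ordering is the sum over all variables, and $\mathrm{opt}(\phi)$ is the largest score of an ordering.

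From now on, domains are nonempty subsets of $\{0,1\}$. Variables with singleton domains act as constants and score 0.

Let $\Gamma$ be a finite set of Boolean relations. An instance *over* $\Gamma$ applies relations of $\Gamma$ to tuples of variables, with repetitions allowed. The problem $\mathrm{Order}(\Gamma)$ asks, given a CSP $\phi$ over $\Gamma$ and an integer $\theta$, whether $\mathrm{opt}(\phi)\ge\theta$. The problem $\mathrm{QOrder}(\Gamma)$ asks the same for a QCSP.

### 2.2 Forcing

Say that $x$ is *forced to* $a$ if there is an outcome $t$ such that all outcomes agreeing with $t$ on the predecessors of $x$ give $x$ the value $a$. The score of a two-valued variable is then *the number of values to which it is not forced*. Adding predecessors can only lower it.

Suppose that $\mathsf{out}\neq\emptyset$. A variable is *frozen* if it is constant on $\mathsf{out}$. A frozen two-valued variable scores 1 in every ordering. Two non-frozen variables are *twins* if they are always equal or always opposite. Only the first member of a twin class can score, and the others have no further effect on forcing.

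### 2.3 Constraint Languages

A *polymorphism* of $\Gamma$ is an operation that preserves each of its relations when applied coordinatewise. We use the following standard classes [Creignou et al. 2001].

| Class | Polymorphisms | Definable by constants and |
|---|---|---|
| affine | $x\oplus y\oplus z$ | linear equations |
| implicative | $\wedge$ and $\vee$ | implications |
| bijunctive | majority | binary clauses |
| IHSB$^-$ | $x\wedge(y\vee z)$ | implications and negative clauses |
| Horn | $\wedge$ | Horn clauses |

Exchanging 0 and 1 gives IHSB$^+$ and dual Horn. IHSB means IHSB$^-$ or IHSB$^+$. We divide the languages into four types.

- **Type 0:** affine or implicative.
- **Type 1:** bijunctive or IHSB, and not of type 0.
- **Type 2:** Horn or dual Horn, and not of type 0 or 1.
- **Type 3:** all others.

## 3. Structure of the Optimal Orderings

A set of variables is *shattered* if each of its $0/1$ assignments extends to a solution. The largest size of such a set is the VC dimension $\mathrm{vc}(\phi)$.

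**Proposition 1.** *Let $\phi$ be a satisfiable Boolean CSP with $f$ frozen two-valued variables and $n'$ twin classes of non-frozen variables. Then*
$$\mathrm{opt}(\phi)\le f+n'+\mathrm{vc}(\phi).$$
*Equality holds over bijunctive and IHSB languages. For these, any shattered set $S$ yields in polynomial time an ordering that starts with $S$ and scores at least $f+n'+|S|$.*

**Example 1.** In Section 1.2, for $m\ge1$, we have $f=0$, $n'=m+2$ and $\mathrm{vc}=m$. The score $2m+2$ is therefore optimal.

## 4. Complexity Results

### 4.1 Upper Bounds

**Proposition 2.** *For types 0, 1 and 2, $\mathrm{QOrder}(\Gamma)$ is in P, NP and $\Sigma_2^p$, respectively. For every $\Gamma$, $\mathrm{Order}(\Gamma)$ is in $\Sigma_3^p$ and $\mathrm{QOrder}(\Gamma)$ is in PSPACE.*

The polynomial cases have different explanations. For affine constraints, all orderings have the same score. For implicative constraints, the ordering matters, and the best one is found by bipartite matching.

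### 4.2 Lower Bounds

**Proposition 3.** *If $\Gamma$ has type 1, then $\mathrm{Order}(\Gamma)$ is NP-hard.*

**Proposition 4.** *If $\Gamma$ has type 2, then $\mathrm{Order}(\Gamma)$ is $\Sigma_2^p$-hard.*

**Proposition 5.** *If $\Gamma$ has type 3, then $\mathrm{Order}(\Gamma)$ is $\Sigma_3^p$-hard and $\mathrm{QOrder}(\Gamma)$ is PSPACE-hard.*

The reductions to Order in Propositions 4 and 5 share one idea. A small *core* encodes a quantified sentence. Many copies of a constant-size gadget are attached to it, so that the score of the core is negligible. A group of copies earns a bonus if it is placed before a distinguished *test* group, but placing it there allows a literal to be forced. The test group earns its own bonus only if the literals chosen in this way contain no counterexample to the sentence.

### 4.3 The Classification

The preceding propositions combine as follows.

**Proposition 6.** *For every finite Boolean language $\Gamma$, with singleton domains and repeated variables allowed, the complexities under polynomial-time many-one reductions are:*

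| Type of $\Gamma$ | $\mathrm{Order}(\Gamma)$ | $\mathrm{QOrder}(\Gamma)$ |
|---|---|---|
| 0 | in P | in P |
| 1 | NP-complete | NP-complete |
| 2 | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |
| 3 | $\Sigma_3^p$-complete | PSPACE-complete |

For CSPs with arbitrary explicitly listed domains and constraints checkable in polynomial time, Definition 1 is still a $\Pi_2^p$ condition. The ordering problem is therefore $\Sigma_3^p$-complete in that generality as well.

## 5. Approximation

### 5.1 Positive Results

A CNF formula with $n$ variables has optimum at most $2n$, and its first variable always scores. Every ordering is thus a $2n$-approximation. Proposition 1 gives much more in special cases.

**Proposition 7.** *Let $\Gamma$ be bijunctive or IHSB, defined by clauses of the corresponding kind with at most $k\ge2$ literals. For CSPs over $\Gamma$, an ordering within a factor $2-1/k$ of the optimum can be found in polynomial time.*

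### 5.2 Negative Results

**Proposition 8.** *For every $\varepsilon>0$ there is a $k$ for which the following is $\Sigma_3^p$-hard. Given a satisfiable $k$-CNF formula $\phi$ with $n$ variables and an integer $\theta$, distinguish $\mathrm{opt}(\phi)\ge n^{1-\varepsilon}\theta$ from $\mathrm{opt}(\phi)<\theta$.*

A $\Sigma_2^p$ oracle computes the score of any given ordering. Even with this oracle, no polynomial-time algorithm can therefore find an $n^{1-\varepsilon}$-approximate ordering for these formulae, unless $\Sigma_3^p=\Delta_3^p$.

## 6. Concluding Remarks

### 6.1 Related Works

Bordeaux et al. [2007] proved that testing a shallow property of a QCSP under a *given* ordering is PSPACE-complete. They left the choice of the ordering open, and we know of no later complexity result on it. Related notions include Freuder's partial interchangeability and Naanaa's directional substitutability, which is local and refers to a given ordering; see the survey by Karakashian et al. [2010]. Cooper [2020] proved that maximizing the number of eliminations by certain local substitution rules is NP-hard. That problem concerns the order of eliminations.

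The closest results at the third level of the polynomial hierarchy concern the VC dimension of set systems described by circuits. It is $\Sigma_3^p$-complete [Schaefer 1999], and $\Sigma_3^p$-hard to approximate within $2-\varepsilon$ [Mossel and Umans 2002]. Our reductions do not go through the VC dimension, because they must also control the variables that score exactly 1.

Several tools are borrowed. Definitions without auxiliary variables come from the indicator construction [Jeavons et al. 1997], as in the weak-base method [Schnoor and Schnoor 2008]. Dispersers were used for inapproximability in the polynomial hierarchy by Umans [1999] and by Mossel and Umans. The set system of Appendix A.8 combines Zuckerman's [2007] dispersers with a standard small-bias code [Alon et al. 1992]. That proof also uses a folklore Ramsey colouring and hashing modulo primes [Fredman et al. 1984].

### 6.2 Conclusion

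Over Boolean domains, and assuming P $\ne$ NP, the best ordering is computable in polynomial time exactly for affine and implicative languages. Two questions remain open: the classification of languages over larger domains, and the best approximation ratio for a specific small clause width. In Proposition 8 the width grows as $\varepsilon$ decreases.

## References

- Alon, N., Goldreich, O., Håstad, J., and Peralta, R. 1992. Simple constructions of almost $k$-wise independent random variables. *Random Struct. Algorithms* 3.
- Baker, K. and Pixley, A. 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143.
- Bordeaux, L., Cadoli, M., and Mancini, T. 2007. Generalizing consistency and other constraint properties to quantified constraints. arXiv:0705.3561.
- Cooper, M. 2020. Strengthening neighbourhood substitution. arXiv:2007.06282.
- Creignou, N., Khanna, S., and Sudan, M. 2001. *Complexity Classifications of Boolean Constraint Satisfaction Problems*. SIAM.
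- Fredman, M., Komlós, J., and Szemerédi, E. 1984. Storing a sparse table with $O(1)$ worst case access time. *J. ACM* 31.
- Freuder, E. 1991. Eliminating interchangeable values in constraint satisfaction problems. *AAAI*.
- Jeavons, P., Cohen, D., and Gyssens, M. 1997. Closure properties of constraints. *J. ACM* 44.
- Karakashian, S., Woodward, R., Choueiry, B., Prestwich, S., and Freuder, E. 2010. A partial taxonomy of substitutability and interchangeability. arXiv:1010.4609.
- Mossel, E. and Umans, C. 2002. On the complexity of approximating the VC dimension. *JCSS* 65.
- Olson, J. 1969. A combinatorial problem on finite abelian groups, I. *J. Number Theory* 1.
- Post, E. 1941. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton.
- Schaefer, M. 1999. Deciding the Vapnik–Červonenkis dimension is $\Sigma_3^p$-complete. *JCSS* 58.
- Schnoor, H. and Schnoor, I. 2008. Partial polymorphisms and constraint satisfaction problems. In *Complexity of Constraints*, LNCS 5250.
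- Umans, C. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*.
- Zuckerman, D. 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.

## Appendix A. Proofs of the Main Propositions

We use Schaefer's quantified dichotomy [Creignou et al. 2001]. With constants, the truth of a QCSP over $\Gamma$ is decidable in polynomial time for types 0, 1 and 2, and is PSPACE-complete for type 3.

### A.1 Proof of Proposition 1

The frozen variables contribute $f$, and at most $n'$ other variables score. Those that score 2 form a shattered set: along the ordering, each can take either value whatever was chosen before. This gives the upper bound.

For the lower bound, substitute the frozen values and keep one representative of each twin class. In the bijunctive case, complement variables so that the zero assignment is a solution. In the IHSB$^+$ case, complement all variables. In the IHSB$^-$ case, closure under $\wedge$ excludes opposite twins. In each case the reduced instance consists of implications and negative clauses.

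Write $x\le y$ if all its solutions satisfy $x\to y$. This is a partial order. Identify a solution with its set of true variables. Solutions are up-sets, and *every up-set contained in a solution is a solution*. Hence $S$ is shattered iff it is an antichain and its up-closure $U={\uparrow}S$ is a solution.

Place $S$ first, then $U\setminus S$ from the bottom up, then the other variables of the reduced instance from the top down. The variables of $S$ score 2. Let $t$ be any solution.

- If $x\in U\setminus S$, no predecessor lies above $x$. The solution $(t\cap U)\cup{\uparrow}x$ agrees with $t$ on the predecessors, so $x$ is not forced to 0.
- If $x\notin U$, no predecessor lies below $x$. The solution $t\setminus{\downarrow}x$ agrees with $t$ on the predecessors, so $x$ is not forced to 1.

Appending the discarded variables gives a score of at least $f+n'+|S|$. All steps need only satisfiability tests in a tractable language. ∎

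### A.2 Proof of Proposition 2

A tuple $t$ is an outcome iff, for each $j\ge0$, the QCSP obtained by fixing the first $j$ variables as in $t$ is true. Necessity is clear. For sufficiency, follow $t$ until the opponent deviates, and then use a winning strategy for the position just before the deviation.

Thus $\mathsf{out}$ has a polynomial-size definition from $\Gamma$, constants, $\wedge$, $\exists$ and $\forall$. It is therefore preserved by all idempotent polymorphisms of $\Gamma$. Moreover, whether a partial assignment extends to an outcome can be tested in P for types 0, 1 and 2, in NP for any CSP, and in PSPACE always. If $\mathsf{out}$ is empty, all two-valued variables score 2.

To show that $x$ is forced to $a$, guess an assignment of its predecessors that extends to an outcome, but not to one with $x=1-a$. To show that $\mathrm{opt}\ge\theta$, guess an ordering and $\theta$ pairs $(x,a)$, and check that none is forced. This gives the $\Sigma_2^p$, $\Sigma_3^p$ and PSPACE bounds.

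*Type 1.* If the clauses of $\Gamma$ have width at most $k\ge2$, then $\Gamma$ has a near-unanimity polymorphism of arity $k+1$. For IHSB$^-$, take "at least $k$ arguments are 1". By Baker and Pixley [1975], a partial assignment then extends to an outcome iff all its restrictions to at most $k$ variables do. Forcing is thus witnessed by at most $k-1$ predecessors and is decidable in P. This gives membership in NP.

*Affine languages.* Here $\mathsf{out}$ is an affine space. Each variable is either a function of its predecessors or free after every consistent assignment of them. Every ordering scores $f+2\dim\mathsf{out}$, where $f$ counts the frozen two-valued variables. Extension tests compute this number.

*Implicative languages.* On the non-frozen variables, $\mathsf{out}$ is the set of up-sets of the preorder $\le$ given by implication. So $x$ is forced to 1 iff some non-frozen predecessor $y$ has $y\le x$, and dually for 0.

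Blocks can be optimized separately. In a block, keep one variable per twin class. Let $U_0$ and $V_0$ be the variables that earlier blocks do not force to 1 and to 0, respectively. Take $U\subseteq U_0$ and $V\subseteq V_0$. We claim that some ordering leaves $U$ unforced to 1 and $V$ unforced to 0 iff there are no $v\in V$, $u\in U$ with $v<u$.

Such a pair would have to appear in both orders. If there is none, place $U\cap V$, then $U\setminus V$ from the top down, then $V\setminus U$ from the bottom up, then the rest. This proves the claim. Maximizing $|U|+|V|$ is thus a maximum independent set problem in a bipartite graph, which matching solves. ∎

### A.3 Available Constraints

Fix $r$ and take one variable $h(u)$ for each $u\in\{0,1\}^r$, with $h(0,\dots,0)=0$ and $h(1,\dots,1)=1$. The statement that $h$ preserves $\Gamma$ is a conjunction of constraints over $\Gamma$. Its solutions are exactly the $r$-ary idempotent polymorphisms. Post's [1941] list of clones gives the following cases.

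*Type 1.* Either exactly one of $\wedge,\vee$ is a polymorphism, or the ternary idempotent polymorphisms are the projections and majority. In the first case, $r=2$ defines NAND or OR on $(h(10),h(01))$. In the second, $r=3$ with $h(001)=0$ and $h(110)=1$ defines NAND on $(h(100),h(010))$. The two remaining variables are their complements.

*Type 2.* Up to duality, the idempotent polymorphisms are the conjunctions. Then $r=3$, with $h(011)=h(010)=h(001)=0$, defines $h(100)=h(110)\wedge h(101)$. Identifying variables gives implication, with no auxiliary variable. With auxiliary variables, any Horn formula can be expressed in polynomial size.

*Type 3.* The idempotent polymorphisms are the projections. Then $r=2$ defines $\neq$, and $r=3$ defines "exactly one of three" together with the three complements. Give each variable a complementary companion. We can then impose "exactly one" on any three literals. With auxiliary variables, this expresses any CNF formula in polynomial size.

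### A.4 Proof of Proposition 3

Given a graph, take a variable for each vertex and a NAND for each edge, adding companions or dualizing as A.3 requires. No vertex variable is frozen, and the twin classes correspond to the vertices. The VC dimension is the independence number. By Proposition 1, the optimum is the number of vertices plus the independence number. ∎

### A.5 Proof of Proposition 4

By duality, assume that $\Gamma$ is Horn. We reduce from the $\Sigma_2^p$-complete problem of deciding $\exists w\,\forall y\,\neg F$. Here $F$ is a CNF with at least one clause, and $w$ and $y$ each consist of $m\ge1$ variables.

Let $I$ be the set of the $4m$ literals on $w$ and $y$, and let $I^*=I\cup\{*\}$. Call $T\subseteq I$ *coherent* if it has no two opposite $y$-literals. Call it *bad* if it has two opposite $w$-literals or meets every clause of $F$. Call $J\subseteq I$ *safe* if it has no coherent bad subset.

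Badness is monotone, and a safe set has at most one literal on each $w$-variable. Therefore:

> (S) The sentence is true iff there is a safe set of size at least $3m$. Such a set consists of all the $y$-literals and a successful assignment of $w$.

**Construction.** The core has variables $d,e$ and $a_i,g_i$ for $i\in I^*$. Write $T_a=\{i\in I:a_i=1\}$. With auxiliary variables, the core expresses:

- (H1) $g_i\to a_i$ and $\neg(d\wedge e\wedge a_i)$, for $i\in I^*$;
- (H2) $d\wedge a_*\to g_i$, for $i\in I$;
- (H3) if $e=1$, then $T_a$ is coherent;
- (H4) if $e=1$ and $T_a$ is bad, then $g_*=1$.

These conditions are Horn-definable. For (H4), use one auxiliary variable per clause of $F$, implied by the $a_i$ of its literals.

Let $W$ exceed twice the number of core variables, auxiliary ones included. Put $W_*=4mW$ and $W_0=7W_*$. Add the following fresh variables, called *leaves*:

- $W_0$ *guard leaves* $u$ with $u\to d$, and $W_0$ with $u\to e$;
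- for each $i\in I$, a group of $W$ *switch leaves* $\ell$ with $g_i\to\ell\to a_i$;
- a test group $*$ of $W_*$ such switch leaves.

The threshold is $\theta=4W_0+W_*+3mW$.

**From a safe set to an ordering.** Let $J$ be safe, of size $3m$. Place the guard leaves, then the groups of $J$, then the test group, then the rest. Setting $d=e=1$ and all $a_i,g_i$ to 0 satisfies the core, so each guard leaf scores 2.

We show that no leaf of a group $i\in J\cup\{*\}$ is forced to 1. Modify the core of an arbitrary solution as follows.

- If $i\in J$, set all $g_j$ to 0, and set $a_j=0$ for $j\in I^*\setminus J$.
- If $i=*$ and $e=0$, set $g_*=0$.
- If $i=*$ and $e=1$, set all $g_j$ to 0, and set $a_j=0$ for $j\in I\setminus J$. Here (H2) holds because (H1) excludes $d\wedge a_*$.

In each case (H4) holds because $e=0$ or because $T_a$ is a coherent subset of $J$. All predecessors can keep their values, and the current leaf can be 0. The score is at least $\theta$.

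**From an ordering to a safe set.** Suppose that an ordering scores at least $\theta$. Some guard leaf $u_d$ of $d$ scores 2, since otherwise the total is below $3W_0+4W_*+W\le4W_0$. Likewise, some guard leaf $u_e$ of $e$ scores 2.

Let $\ell$ be a switch leaf of group $i$. There is a solution with $\ell=u_d=1$: take $e=0$, $d=1$ and all $a_j,g_j$ equal to 1. There is also one with $\ell=u_e=1$: take $e=a_i=a_*=g_*=1$ and the other named core variables equal to 0. By (H1), if $\ell$ preceded the later of $u_d,u_e$, that guard leaf would be forced to 0. So both precede every switch leaf. They force it to 0, and it scores at most 1.

Let $J\subseteq I$ consist of the groups having a scoring leaf, and choose such a leaf $\ell_i$ for each $i\in J$. If no test leaf scored, the total would be below $4W_0+W_*+W$. Hence some test leaf $\ell_*$ scores. The total is below $4W_0+W_*+(|J|+1)W$, so $|J|\ge3m$.

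Each $\ell_i$ precedes $\ell_*$. Otherwise $u_d=\ell_*=1$ would force $\ell_i$ to 1, by (H2).

Finally, let $T\subseteq J$ be coherent. Set $e=a_*=g_*=1$, set $a_i=1$ for $i\in T$, and set the other named core variables to 0. This extends to a solution with $u_e=1$ and $\ell_i=1$ for all $i\in T$. If $T$ were bad, these values would force $\ell_*$ to 1, by (H4). Thus $J$ is safe. ∎

### A.6 Proof of Proposition 5

For QOrder, add fresh existential variables $x\ne x'$ to a QCSP over $\Gamma$. If it is false, all two-valued variables score 2. If it is true, the later of $x,x'$ scores 0. This proves PSPACE-hardness.

For Order, we reduce from the $\Sigma_3^p$-complete problem of deciding $\exists w\,\forall y\,\exists z\,F$. Keep the notation of A.5, but now call $T$ *bad* if it is nonempty and $F\wedge\bigwedge T$ is unsatisfiable. Badness is again monotone, and (S) still holds. By Section 2.2, we may ignore companions of non-frozen variables.

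**Construction.** The core has variables $d,e$ and *ports* $a_i,b_i,c_i$ for $i\in I^*$. It expresses:

- (C1) $a_i\vee b_i\vee c_i$, $\;d\to\neg a_i$ and $e\to\neg b_i$, for $i\in I^*$;
- (C2) $a_*\to\neg c_i$, for $i\in I$;
- (C3) if $e=0$, then $T_a$ is coherent;
- (C4) if $e=0$ and $c_*=1$, then $T_a$ is not bad.

This is an NP condition, so polynomially many auxiliary variables suffice. Let $N_0$ be the total number of core variables. Take $W>4N_0+216(4m+3)$, $W_*=4mW$ and $W_0=7W_*$.

Attach $W_0$ guard copies $u+u'=d$ and $W_0$ guard copies $u+u'=e$. Attach $W$ switch copies for each $i\in I$, and $W_*$ for $i=*$, of the form
$$p+q+r=1,\qquad p+p'=a_i,\qquad q+q'=b_i,\qquad r+r'=c_i .$$
Sums are over the integers, so each equation is an "exactly one" constraint on literals. Every copy has fresh leaves. The pairs $(p,p')$, $(q,q')$, $(r,r')$ are its $a$-, $b$- and $c$-*columns*. A guard copy has a single column, with port $d$ or $e$. Given a solution of the core, the copies can be solved independently.

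The threshold is $\theta=4W_0+3W_*+3mW$.

The *state* of group $i$ is the word $a_ib_ic_i$. **Each group can take each nonzero state, with $d=\neg a_i$ and $e=\neg b_i$.** Indeed, if $b_i=1$, give all other groups the state 010. If $b_i=0$, give them 001, except when $i=*$ and $a_*=1$, in which case give them 100. In particular, no leaf is frozen.

**From a safe set to an ordering.** Let $J$ be safe, of size $3m$. Place, in turn:

1. the leaf $u$ of every guard copy;
2. the leaves $p$ and then $q$ of every copy in the groups of $J$;
3. the same leaves in the test group;
4. the leaf $r'$ of every copy in the other groups;
5. all remaining variables.

The leaves in step 1 score 2, since $d=e=1$ is possible. No leaf in step 4 is forced to 1: it is the first of its copy, and the copy can always be solved with $r'=0$.

For steps 2 and 3, modify the core of an arbitrary solution, keeping $d$ and $e$.

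- In step 2, set $c_j=1$ for all $j\in J$, and give all other groups the state 001.
- In step 3, set $c_*=1$. If $e=0$, also give the groups of $I\setminus J$ the state 010.

Conditions (C1)–(C4) still hold, because $J$ is safe. No port decreases in a group that has a placed leaf, so all predecessors can keep their values. The current group has $c_i=1$. If the current leaf is 1, we can therefore move this 1 to $r$ without changing a predecessor. So the leaf is not forced to 1.

The score is at least $4W_0+6mW+2W_*+mW=\theta$.

**Regular copies.** Conversely, fix an ordering with score at least $\theta$. The *role* of a leaf is its group together with its name, such as $p$ or $p'$. Call the first three leaves of each role *early*. A copy is *regular* if it has no early leaf. Each of the $4m+3$ groups has at most 18 irregular copies. The core, its companions and the irregular copies therefore score less than $W$ in total.

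Consider a core solution in which a switch group has at least two true ports. Any leaf in the column of a true port can be set to 1, and this value implies that the port is true. We say that it *certifies* the port. Once a leaf of a regular copy has been reached, three early leaves of its role have already been placed. Thus the predecessors can simultaneously certify all true ports whose columns the copy has reached, using distinct irregular copies. The same applies to guard groups.

In a switch copy, call the first leaf outside the column of the first leaf the *second opener*. The first two columns are those of these two leaves.

**Claim.** *In a regular guard copy, only the first leaf can score. In a regular switch copy:*

1. *only the first leaf and the second opener can score;*
2. *the second opener scores at most 1;*
3. *it scores 0 if there is a solution in which the ports of the first two columns are true, and the values of its predecessors in other groups imply that the third port is false.*

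*Proof.* When a port is certified, the two leaves of its column are complementary. Use the state 111, or a true guard, and certify the ports of the columns reached so far. A leaf is then determined if it is preceded by the other leaf of its column, or by leaves of both other columns. Both of its values occur, so it scores 0. This proves the guard statement and (1).

In the same state, set the unprimed leaf of the first column to 1. The unprimed leaf of the second column must be 0. This forces the second opener to one value, proving (2).

In the situation of (3), certify the two true ports and set the unprimed leaf of the first column to 0. The unprimed leaf of the second column must now be 1. This forces the second opener to its other value. □

**From the ordering to a safe set.** Some guard leaf $u_d$ of $d$ scores 2. Otherwise, by the Claim, the total is below $3W_0+6W_*+W\le4W_0$. Likewise, some guard leaf $u_e$ of $e$ scores 2.

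Every $a$-column leaf follows $u_d$, since its value 1 would force $u_d$ to 0. Similarly, every $b$-column leaf follows $u_e$.

Every $c$-column leaf follows both. Suppose that $u_e$ is the later of the two and that such a leaf precedes it. Use the state 011 with $u_d=1$, $r=0$ and $r'=1$. The values of $u_d$ and of that leaf imply $p=r=0$. Hence $q=1$, which forces $u_e$ to 0, a contradiction. The other case uses the state 101.

Now use the state 001 with $u_d=u_e=1$. It shows that every switch leaf is forced to some value and scores at most 1. A regular switch copy therefore scores at most 2. Call it *productive* if it scores 2.

The first two columns of a productive copy are $a$ and $b$. Otherwise both $u_d$ and $u_e$ precede its second opener. One of them then makes Claim (3) applicable, in the state 011 or 101.

Let $J\subseteq I$ consist of the groups with a productive copy. If the test group had none, the total would be below $4W_0+3W_*+W$. So it has one. The total is below $4W_0+3W_*+(|J|+1)W$, and hence $|J|\ge3m$. For $i\in J\cup\{*\}$, let $\ell_i$ be the second opener of a productive copy.

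For a coherent set $T$, let $\sigma_T$ be the core solution with $d=e=0$, the groups of $T\cup\{*\}$ in state 110, and all other groups in state 010.

Let $i\in J$. No $a$-column leaf of the test group precedes $\ell_i$. Otherwise, under $\sigma_{\{i\}}$, it would certify $a_*$ and imply $c_i=0$ by (C2), contradicting Claim (3). The productive test copy has an $a$-column leaf at or before $\ell_*$. Therefore $\ell_i$ precedes $\ell_*$.

Finally, suppose that $T\subseteq J$ is coherent and bad. Under $\sigma_T$, the predecessors of $\ell_*$ can certify $a_i$ and $b_i$ for all $i\in T$. Since $T\ne\emptyset$, this implies $e=0$, and then $c_*=0$ by (C4). By Claim (3), $\ell_*$ scores 0, a contradiction. Thus $J$ is safe. ∎

Proposition 6 follows from Propositions 2–5, since Order is a special case of QOrder.

### A.7 Proof of Proposition 7

For an unsatisfiable instance, every ordering is optimal. Otherwise use the reduced instance of A.1. A non-shattered set contains two comparable variables, or its up-closure contains all variables of a negative clause. In both cases it has a non-shattered subset of size at most $k$.

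Delete a maximal disjoint family of such subsets. What remains is shattered. With $\tau=n'-\mathrm{vc}(\phi)$, the family has at most $\tau$ members. Proposition 1 gives a score of at least $f+\max(n',\,2n'-k\tau)$, while the optimum is $f+2n'-\tau$. The ratio is largest at $\tau=n'/k$, where it is at most $2-1/k$. ∎

### A.8 Proof of Proposition 8

We again reduce from $\exists w\,\forall y\,\exists z\,F$, with $w,y\in\{0,1\}^m$. Fix a small $\delta>0$. Let $R$ be a power of two, polynomial in $|F|$, and large enough that the fixed polynomials in $|F|$ and $\log R$ arising below are at most $R^\delta$. The constants in $O(\delta)$ are absolute.

We use two published results.

- **Dispersers** [Zuckerman 2007, Theorem 1.9, with $s$ a small constant]. For each $\delta>0$ there are $s,\beta>0$ with the following property. For each large power of two $R$, there is a bipartite graph with $R$ left vertices of degree $D\le\delta\log_2R$ and $M\ge R^\beta$ right vertices, $M$ a power of two. Any $R^\delta$ left vertices have at least $sM$ neighbours. Neighbours are computable in time polylogarithmic in $R$.
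- **Zero sums** [Olson 1969]. If $B$ is a power of two, any sequence of $B+\nu$ elements of $\mathbb Z_2^\nu\oplus\mathbb Z_B$ has a nonempty subsequence with sum zero. Appending a last coordinate 1 shows that, when $\nu<B$, any $B+\nu$ vectors of $\mathbb F_2^\nu$ include exactly $B$ with sum zero.

**Step 1: a set system.** Let $q$ be the least power of two with $q\ge2m/s$. View $w$ as a polynomial $f_w$ of degree less than $m$ over $\mathbb F_q$. Let $E(w)\in\{\pm1\}^M$ consist of the signs $(-1)^{\mathrm{Tr}(\eta f_w(\xi))}$, for $(\xi,\eta)\in\mathbb F_q^2$, repeated to length $M$. Distinct words have inner product at most $Mm/q\le sM/2$.

If $l$ words agree on $sM$ positions, the squared norm of their sum gives
$$l^2sM\le lM+l^2sM/2 .$$
Thus $l\le L:=\lceil2/s\rceil$.

A *point* is a pair $(r,\alpha)$, with $r$ a left vertex and $\alpha\in\{\pm1\}^D$. There are $N=2^\nu\le R^{1+\delta}$ points. Let $S_w$ consist of the $R$ points in which $\alpha$ lists the entries of $E(w)$ at the neighbours of $r$. Distinct points of $S_w$ have distinct left vertices. Hence:

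> (L) Any set of at least $R^\delta$ points is contained in at most $L$ of the sets $S_w$.

**Step 2: subsets that carry messages.** Identify the points both with $\{0,\dots,N-1\}$ and with $\mathbb F_2^\nu$. Give a triple $u_1<u_2<u_3$ the colour 0 if $u_2-u_1\le u_3-u_2$, and the colour 1 otherwise. Any $\nu+2$ points contain triples of both colours. Otherwise the distances from the first point, or from the last, would at least double $\nu$ times and reach $N$.

Let $B$ be the least power of two with $B\ge 2R^\delta$ and $B>\nu$. Put $\lambda=4Lm$ and $K=B(1+3\lambda)$. A *codeword* is a set of $K$ points with sum zero in $\mathbb F_2^\nu$. Two codewords sharing $K-1$ points are equal.

The $B$ smallest points of a codeword form its *anchor*. The colours of the next $\lambda$ consecutive disjoint triples form its *message*, which we read as $2L$ pairs $(w,y)$.

Put $Z_0=(B+\nu)(1+\lambda(\nu+2))=R^{O(\delta)}$. Then:

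> (M) Every set $Z$ of at least $Z_0$ points has a subset $A$ such that each message is carried by a codeword $V\subseteq Z$ with anchor $A$.

To see this, choose $A$ among the first $B+\nu$ points of $Z$, with $B$ elements and sum zero. From the following points, form $B+\nu$ consecutive segments of $\lambda(\nu+2)$ points. In each segment, select $\lambda$ successive triples spelling the message. Some $B$ of these selections have total sum zero. Together with $A$, they form $V$.

**Step 3: the formula.** Say that $w$ *answers* a codeword $V$ if $\exists z\,F(w,y,z)$ holds for each pair $(w,y)$ in the message of $V$ whose first entry is $w$. Call a set $X$ of points *allowed* if either

- $X$ is a codeword, or
- $X\subseteq V\cap S_w$ for some codeword $V$ and some $w$ that answers $V$.

We build a $k$-CNF with one leaf $x_u$ per point and only $R^{O(\delta)}$ other variables. The sets of true leaves in its solutions will be exactly the allowed sets.

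The other variables form the core. They list $X$ and the witnesses $V,w,z$, where up to $2L$ values of $z$ are needed. They also select one of the first $K^2\nu+1$ primes, modulo which the elements of $X$ are distinct. Such a prime exists, since the product of their differences has at most $K^2\nu$ prime factors. Let $\sigma_\pi$ indicate that $\pi$ is selected.

Write each point $u$ with $c=\lceil2/\delta\rceil$ digits $u^{(1)},\dots,u^{(c)}$ in base $\lceil R^\delta\rceil$. A core variable $T[j,i,v]$ states that $X$ has an element congruent to $j$ modulo the selected prime whose $i$-th digit is $v$. All these conditions are checked by a circuit of size $R^{O(\delta)}$. We encode it in 3-CNF and count its gates in the core.

For each point $u$ and each candidate prime $\pi$, add
$$\sigma_\pi\ \to\ \Bigl(x_u\leftrightarrow\bigwedge_{i=1}^{c}T[\,u\bmod\pi,\ i,\ u^{(i)}\,]\Bigr).$$
Because the residues are distinct, these constraints say that $x_u=1$ iff $u\in X$. They involve $k=c+2$ variables each and need no new ones. The formula has polynomial size, and it is satisfiable by (M).

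**Step 4: true sentences.** Let $w$ satisfy $\forall y\,\exists z\,F$. It answers every codeword. Place the leaves of $S_w$ first. For any allowed $X$ and any $u\in S_w$, the set $(X\cap S_w)\setminus\{u\}$ is allowed, and it agrees with $X$ on the predecessors of $x_u$. None of these $R$ leaves is forced to 1, so $\mathrm{opt}\ge R$.

**Step 5: false sentences.** For each $w$, choose $y(w)$ such that $F(w,y(w),z)$ fails for all $z$. Fix any ordering, and identify leaves with points.

Suppose that a set $Z$ of $Z_0+1$ leaves has no member forced to 0. Let $u$ be its last member in the ordering. By (M), $Z\setminus\{u\}$ contains a codeword. Allowed sets have at most $K$ points, so setting this codeword to 1 forces $u$ to 0. This is a contradiction.

Suppose next that a set $Z$ of $Z_0$ leaves has no member forced to 1. Take $A$ from (M) and split it into two halves. By (L), at most $2L$ strings $w$ have $S_w$ containing one of the halves. Form a message that includes $(w,y(w))$ for each of them. Let $V\subseteq Z$ carry this message with anchor $A$, and let $u$ be the last member of $V$ in the ordering.

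Consider a solution whose true leaves are $V$. Any solution agreeing with it on the predecessors of $u$ has a set of true leaves $X\supseteq V\setminus\{u\}$. The only codeword that can contain $X$ is $V$. If $X\neq V$, then $X\subseteq S_w$ for some $w$ that answers $V$. But $X$ contains a half of $A$, so the message refutes this $w$. Hence $X=V$, and $u$ is forced to 1. This is again a contradiction.

The leaves therefore score at most $2Z_0$ in total. Adding the core gives $\mathrm{opt}\le R^{O(\delta)}$.

The formula has $n\le R^{1+\delta}+R^{O(\delta)}$ variables, and the gap between Steps 4 and 5 is $R^{1-O(\delta)}$. For $\delta$ small enough in terms of $\varepsilon$, this exceeds $2n^{1-\varepsilon}$. Taking $\theta$ to be one more than the integer bound of Step 5 completes the reduction. ∎
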